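# On the Number of Iterations of Cut Generation for a Class of Stochastic Programs with Endogenous Uncertainty: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the two cut generation algorithms of Flach and Poggi de Aragão for stochastic programs in which binary investments raise the survival probabilities of $n$ independently failing links. Costs are nonnegative, probabilities lie strictly between 0 and 1, and master problems are solved exactly. Earlier iteration bounds count scenarios or feasible decisions, and there may be $2^n$ of each. We replace these counts by the maximum diversity $D$ of the feasible set, which is below $1.134^n$ when probabilities rise from 70% to 80%. For tolerance $\varepsilon$, we prove that (i) the two algorithms stop within $O(D\ln(2D)/\varepsilon)$ and $O(D/\varepsilon)$ iterations, respectively; (ii) both orders are optimal for $\varepsilon\le 1/8$ and general nonnegative second-stage costs; and (iii) if $\varepsilon\le1/2$ and investments cost at most a quarter of the optimal value, the logarithm of the iteration count equals a Shannon capacity, up to explicit error terms depending on the tolerance, the probabilities and the range of the costs.

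**Keywords.** Endogenous uncertainty; Cut generation; Iteration complexity; Maximum diversity; Channel capacity.

## 1 INTRODUCTION

### 1.1 Decision-dependent probabilities

A planner who reinforces a bridge changes the probability that it will survive an earthquake. The distribution of post-disaster networks therefore depends on the investment plan. This is the setting of the humanitarian logistics problem of Viswanath, Peeta and Salman (2004) [17].

Flach and Poggi de Aragão (2010) [5] write each scenario probability as the exponential of an affine function of the investments, and approximate the exponential by tangents. Their algorithms repeatedly solve a mixed-integer master problem and add one tangent per scenario at the solution found. The first, ALG1, stops when the expected second-stage cost is approximated within relative error $\varepsilon$. The second, ALG2, stops when the relative optimality gap is at most $\varepsilon$.

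### 1.2 Motivation and related bibliography

The main convergence result of [5], its Proposition 3, bounds the number of iterations of ALG1 by

$$\sum_{s\in S}\left\lceil L_s/\eta^+\right\rceil . \tag{1.1}$$

Here $S$ is the scenario set, $L_s$ is the length of the range of the log-probability of scenario $s$, and $\eta^+\sim\sqrt{2\varepsilon}$. For ALG2 the bound given is $|S|\,2^n$. Under full enumeration $|S|=2^n$, so these bounds essentially do not improve on the classical argument that outer approximation stops once an integer solution is repeated (Duran and Grossmann (1986) [3]).

Much of the later work changes the formulation. Laumanns, Prestwich and Kawas (2014) [11] and Haus, Michini and Laumanns (2017) [8] obtain exact mixed-integer linear models, which are small when scenarios can be aggregated. Schichl and Sellmann (2015) [16] use constraint programming, and Bazotte, Carvalho and Vidal [1] transform the uncertainty into an exogenous one. Among cutting plane methods, those of Pantuso and Hewitt (2025) [14] and Fatemi-Anaraki et al. (2026) [4] are proved finite by counting cuts for each attainable distribution.

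In convex integer programming, Ye and Xie (2021) [19] bound the number of tangents needed for a single exponential cone. Hijazi, Bonami and Ouorou (2014) [9] show on an example that linearizing a sum term by term can save exponentially many iterations. We know of no earlier improvement of (1.1) beyond counting feasible decisions, and of no earlier lower bound for ALG1 or ALG2.

### 1.3 Objective and contributions

Our objective is to determine the iteration counts $T_1$ and $T_2$ of the two algorithms, without modifying them. We assume independent failures, probabilities in $(0,1)$, nonnegative costs and exact solution of the master problems. The contributions are:

1) **Upper bounds independent of the scenarios.** We prove
$$T_1\le 1+\frac{5D\lceil 4\ln (2D)\rceil}{\varepsilon},\qquad T_2\le 1+\Big(432+\frac8\varepsilon\Big)D .$$
The number $D$ depends only on the feasible set and on the increases $\Delta_e$ in the log-odds of survival of the links. It is at most $\prod_e(1+\tanh(\Delta_e/4))$. For bounded $\Delta_e$ and fixed $\varepsilon$, this improves exponentially on $2^n$. If at most $k$ links can be reinforced, then $D\le\exp(k\max_e\Delta_e)$, whatever the size of the network.

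2) **Matching lower bounds.** For $\varepsilon\le1/8$ and general nonnegative second-stage costs, both bounds are attained up to absolute constants. In particular, the logarithm for ALG1 cannot be removed.

3) **A two-sided estimate for individual instances.** Suppose $\varepsilon\le 1/2$ and every feasible investment costs at most a quarter of the optimal value. Then $\ln T_1$ and $\ln T_2$ equal the Shannon capacity of the channel from decisions to scenarios, up to the error terms of Proposition 10.

These results count master problems. They make no claim about running time relative to exact formulations such as [8] and [11].

### 1.4 Outline

Chapter 2 states the problem and the algorithms. Chapter 3 defines $D$ and develops the basic inequalities. Chapters 4 and 5 prove the worst-case upper and lower bounds, Chapter 6 treats individual instances, and Chapter 7 concludes.

## 2 PROBLEM AND ALGORITHMS

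### 2.1 Mathematical formulation

Let $E$ be a set of $n$ edges. Edge $e$ survives, independently of the others, with probability $q_e^I$ if $x_e=1$ and $q_e^C$ if $x_e=0$, where $0<q_e^C\le q_e^I<1$. A scenario $s\in S=\{0,1\}^E$ indicates the surviving edges. The problem is

$$f^*=\min_{x\in X}f(x),\qquad f(x)=r^Tx+Q(x),\qquad Q(x)=\sum_{s\in S}g_s\,p_s(x), \tag{2.1}$$

where:

- $X=\{x\in\{0,1\}^E: Ax\le b\}$ is the nonempty set of feasible decisions;
- $r\ge0$ is the vector of investment costs;
- $g_s\ge0$ is the optimal second-stage cost of scenario $s$, with $g\neq0$;
- $p_s(x)$ is the probability of $s$ under decision $x$.

In particular, $f^*>0$. The sample-based model of [5] is also of this form: the sampling weights are absorbed into $g_s$, and $g_s=0$ for scenarios outside the sample.

Define

$$\Delta_e=\ln\frac{q_e^I(1-q_e^C)}{q_e^C(1-q_e^I)},\qquad \kappa_e=\ln\frac{1-q_e^C}{1-q_e^I}.$$

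Then $0\le\kappa_e\le\Delta_e$, and $w_s(x)=\ln p_s(x)$ satisfies

$$w_s(x)=w_s(0)+\sum_{e\in E}x_e(\Delta_es_e-\kappa_e). \tag{2.2}$$

### 2.2 Cut generation

At iteration $t=1,2,\dots$, the tangents at the earlier decisions $x^1,\dots,x^{t-1}$ give

$$\hat p_s^{\,t}(x)=\max\Big(\{0\}\cup\big\{p_s(x^u)\,(1+w_s(x)-w_s(x^u)):u<t\big\}\Big). \tag{2.3}$$

By convexity $\hat p_s^{\,t}(x)\le p_s(x)$, with equality at the earlier decisions. Put $\hat Q_t=\sum_sg_s\hat p_s^{\,t}$.

Both algorithms choose a minimizer $x^t$ of $r^Tx+\hat Q_t(x)$ over $X$, with ties broken arbitrarily. Its value is $LB_t\le f^*$. Write

$$Q_t=Q(x^t),\qquad a_t=Q_t-\hat Q_t(x^t)=f(x^t)-LB_t .$$

For a tolerance $0<\varepsilon<1$, the stopping rules are:

- **ALG1** stops when $a_t\le\varepsilon Q_t$;
- **ALG2** stops when $LB_t\ge(1-\varepsilon)\min_{u\le t}f(x^u)$.

We call an iteration *unsuccessful* if the algorithm does not stop there. At such an iteration,

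$$a_t>\varepsilon Q_t\quad\text{for ALG1},\qquad a_t>\varepsilon f(x^t)\ge\varepsilon Q_t\quad\text{for ALG2}. \tag{2.4}$$

A repeated decision has $a_t=0$, so $T_1,T_2\le|X|+1$.

## 3 DIVERSITY AND APPROXIMATION ERROR

### 3.1 Diversity of the feasible set

For $x,y\in\{0,1\}^E$, let

$$d(x,y)=\tfrac12\sum_e\Delta_e|x_e-y_e|,\qquad Z(x,y)=\exp(-d(x,y)).$$

Thus $2d(x,y)$ is Hilbert's projective distance between the two scenario distributions (see Birkhoff (1957) [2]). Define $D=D(X)\ge1$ by

$$\frac1{D}=\min_\nu\sum_{x,y\in X}\nu_x\nu_yZ(x,y), \tag{3.1}$$

where $\nu$ ranges over probability vectors on $X$. This is the *maximum diversity* of Leinster and Meckes (2016) [13]. By homogeneity, any $y_1,\dots,y_N\in X$ and $\sigma_1,\dots,\sigma_N\ge0$ satisfy

$$\Big(\sum_i\sigma_i\Big)^2\le D\sum_{i,j}\sigma_i\sigma_jZ(y_i,y_j). \tag{3.2}$$

The following estimates are standard. The product is the magnitude of the cube in the sense of Leinster (2013) [12].

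**Proposition 1.** *Let $\bar D=\prod_e(1+\tanh(\Delta_e/4))$. Then $D\le\bar D$, with equality for $X=\{0,1\}^E$. Moreover, $D\le\exp(\max_{x\in X}\sum_e\Delta_ex_e)$.*

**Proof.** Put $\lambda_e=\exp(-\Delta_e/2)$. On the whole cube, $Z$ is the tensor product of the matrices on the left of

$$\begin{pmatrix}1&\lambda_e\\ \lambda_e&1\end{pmatrix}\succeq\frac{1+\lambda_e}2\begin{pmatrix}1&1\\1&1\end{pmatrix}\succeq0 .$$

The quadratic form in (3.1) is therefore at least $\prod_e(1+\lambda_e)/2=1/\bar D$. The uniform distribution on the cube attains this value. The last claim follows from $d(x,y)\le\frac12\sum_e\Delta_e(x_e+y_e)$. ■

### 3.2 Error accumulated by one scenario

Let $\rho_t(s)=1-\hat p_s^{\,t}(x^t)/p_s(x^t)\in[0,1]$ be the relative error of scenario $s$ at iteration $t$. A tangent centered at $w+\eta$ has, at $w$, the relative error

$$h(\eta)=1-(1-\eta)\exp(\eta)=\eta^2\int_0^1z\exp(\eta z)\,dz .$$

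The integral shows that $h(\eta)\le\eta^2$ for $\eta\le1$, and that $h(\delta)\ge h(-\delta)$ for $\delta>0$. Since $h'(\eta)=\eta\exp(\eta)$, we also have $h(\eta)\ge h(-\delta)$ whenever $|\eta|\ge\delta$. Note that $h(-\delta)<1$ and $h(-1)>1/4$.

**Proposition 2.** *For every scenario $s$:*

*(a) the sum of $\rho_t(s)$ over the iterations with $w_s(x^t)$ in a given closed interval of length 1 is at most $5/2$;*

*(b) for every $M>0$, $\ \sum_{t:\,p_s(x^t)\le M}p_s(x^t)\rho_t(s)\le4M$;*

*(c) for every $x\in X$, $\ \sum_tZ(x,x^t)\rho_t(s)\le13$.*

**Proof.** (a) Insert the values $w_s(x^t)$ that fall in the interval in their order of appearance. The first contributes at most 1. Each later one contributes at most $\delta^2$, where $\delta\le1$ is its distance to the nearest value already inserted.

Let $\gamma_i$ be the gaps between neighboring inserted values, and put

$$\Phi=\tfrac32\Big(\sum_i\gamma_i\Big)^2-\tfrac12\sum_i\gamma_i^2 .$$

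Splitting a gap into $\gamma'$ and $\gamma''$ increases $\Phi$ by $\gamma'\gamma''\ge\delta^2$. Inserting a value outside the current range increases it by at least $\frac32\delta^2-\frac12\delta^2=\delta^2$. Since $\Phi$ starts at 0 and never exceeds $3/2$, the claim follows.

(b) Apply (a) to the intervals $[\ln M-j-1,\ln M-j]$ for $j\ge0$. The sum is at most $\frac52M\sum_{j\ge0}\exp(-j)<4M$.

(c) By (2.2) and $0\le\kappa_e\le\Delta_e$,

$$|w_s(x)-w_s(y)|\le2d(x,y). \tag{3.3}$$

Hence $Z(x,x^t)\le\exp(-|w_s(x)-w_s(x^t)|/2)$. Applying (a) to unit intervals on both sides of $w_s(x)$ bounds the sum by $5\sum_{j\ge0}\exp(-j/2)<13$. ■

### 3.3 Comparison of two decisions

Let $\pi_x(s)=g_sp_s(x)/Q(x)$ be the share of scenario $s$ in the expected cost of $x$. Write $\pi_x(\phi)=\sum_s\pi_x(s)\phi(s)$ for a function $\phi$, and $\pi_x(B)=\pi_x(\mathbf 1_B)$ for a set $B$.

**Proposition 3.** *For all $x,y\in X$ and $\phi,\psi\ge0$,*

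$$Z(x,y)^2\,\pi_x(\phi)\,\pi_y(\psi)\le\pi_x(\psi)\,\pi_y(\phi). \tag{3.4}$$

*Consequently, if $y_1,\dots,y_N\in X$ and $B_1,\dots,B_N\subseteq S$ are disjoint, then $\sum_i\pi_{y_i}(B_i)\le D$.*

**Proof.** By (2.2),

$$w_s(x)+w_{s'}(y)-w_{s'}(x)-w_s(y)=\sum_e\Delta_e(x_e-y_e)(s_e-s'_e)\le2d(x,y).$$

Thus $Z(x,y)^2\pi_x(s)\pi_y(s')\le\pi_x(s')\pi_y(s)$. Multiplying by $\phi(s)\psi(s')$ and summing gives (3.4).

Now put $\sigma_i=\pi_{y_i}(B_i)$. By (3.4),

$$\sigma_i\sigma_jZ(y_i,y_j)\le\sqrt{\sigma_i\sigma_j\,\pi_{y_i}(B_j)\,\pi_{y_j}(B_i)}\le\tfrac12\big(\sigma_i\pi_{y_i}(B_j)+\sigma_j\pi_{y_j}(B_i)\big).$$

By disjointness, the right-hand sides sum to at most $\sum_i\sigma_i$. Inequality (3.2) completes the proof. ■

The second statement bounds the total sensitivity, in the sense of Langberg and Schulman (2010) [10]. It is akin to the order-zero case of the maximum diversity theorem of [13].

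## 4 CONVERGENCE ANALYSIS

The proof of (1.1) charges each iteration to a single scenario. We instead charge it to all poorly approximated scenarios, in proportion to their shares. Throughout, $\pi_t=\pi_{x^t}$ and $Z_{tu}=Z(x^t,x^u)$.

### 4.1 Approximation of the second-stage cost

**Proposition 4.** *Every instance of (2.1) satisfies $T_1\le1+5D\lceil4\ln(2D)\rceil/\varepsilon$.*

**Proof.** Let $t$ and $u$ range over the $N=T_1-1$ unsuccessful iterations. By (2.4), $\pi_t(\rho_t)=a_t/Q_t>\varepsilon$. Taking $\phi=\rho_t$ and $\psi=\rho_u$ in (3.4) gives

$$\varepsilon Z_{tu}\le\sqrt{\pi_t(\rho_u)\,\pi_u(\rho_t)}\le\tfrac12\big(\pi_t(\rho_u)+\pi_u(\rho_t)\big).$$

Put $\ell=\ln(2D)$, and call $t$ and $u$ *close* if $d(x^t,x^u)\le\ell$. Fix $t$ and $s$. By (3.3), the values $w_s(x^u)$ with $u$ close to $t$ lie in an interval of length $4\ell$. By Proposition 2(a), the corresponding errors $\rho_u(s)$ sum to at most $\frac52\lceil4\ell\rceil$.

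Averaging over $s$ with weights $\pi_t(s)$ and summing over $t$, we find that close pairs contribute at most $\frac52\lceil4\ell\rceil N/\varepsilon$ to $\sum_{t,u}Z_{tu}$. Every other pair has $Z_{tu}<1/(2D)$. By (3.2),

$$\frac{N^2}D\le\sum_{t,u}Z_{tu}\le\frac{5\lceil4\ell\rceil N}{2\varepsilon}+\frac{N^2}{2D},$$

which is the stated bound. ■

### 4.2 Gap to the global optimum

For ALG2 the logarithm can be removed. The additional fact available is that $x^t$ solves the master problem, so that

$$\hat Q_t(x^t)\le LB_t\le f^*. \tag{4.1}$$

**Proposition 5.** *Every instance of (2.1) satisfies $T_2\le1+(432+8/\varepsilon)D$. If $r=0$, the same bound holds for $T_1$.*

**Proof.** In both cases, (2.4) gives $a_t>\varepsilon f^*$ at every unsuccessful iteration. Divide these iterations into levels

$$I_0=\{t:Q_t<2f^*\},\qquad I_j=\{t:2^jf^*\le Q_t<2^{j+1}f^*\}\quad(j\ge1).$$

In each nonempty level, assign every scenario $s$ to one iteration of that level at which $p_s(x^t)$ is largest. Let $B_t$ be the set assigned to $t$, and put $\sigma_t=\pi_t(B_t)$. Within a level, the sets $B_t$ are disjoint. By Proposition 2(b),

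$$\sum_{t\in I_j}a_t\le4\sum_sg_s\max_{t\in I_j}p_s(x^t)=4\sum_{t\in I_j}Q_t\sigma_t\le2^{j+3}f^*\sum_{t\in I_j}\sigma_t. \tag{4.2}$$

For $j=0$, Proposition 3 bounds the last sum by $D$. Hence $|I_0|\le8D/\varepsilon$.

For $t\in I_j$ with $j\ge1$, (4.1) gives $a_t\ge2^{j-1}f^*$. Setting $H=\bigcup_{j\ge1}I_j$, we obtain from (4.2)

$$|H|\le16\sum_{t\in H}\sigma_t. \tag{4.3}$$

Sets from different levels may overlap, so the last sum needs a further argument. For $t,u\in H$, possibly equal, define

$$c_{tu}=\pi_t(\mathbf 1_{B_t}\rho_u),\qquad m_{tu}=\sum_{s\in B_u}g_s\,\hat p_s^{\,t}(x^t).$$

Take $\phi=\mathbf 1_{B_t}(1-\rho_u)$ and $\psi=\mathbf 1_{B_u}(1-\rho_t)$. Then

$$\pi_t(\phi)=\sigma_t-c_{tu},\quad\pi_u(\psi)=\sigma_u-c_{ut},\quad\pi_t(\psi)=\frac{m_{tu}}{Q_t},\quad\pi_u(\phi)=\frac{m_{ut}}{Q_u}.$$

Since $\sigma_t,\sigma_u\le1$, we have $\sigma_t\sigma_u\le\pi_t(\phi)\pi_u(\psi)+c_{tu}+c_{ut}$. Also, by (3.4),

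$$Z_{tu}\,\pi_t(\phi)\pi_u(\psi)\le\sqrt{\frac{\sigma_t\sigma_um_{tu}m_{ut}}{Q_tQ_u}}\le\frac12\Big(\frac{\sigma_tm_{tu}}{Q_u}+\frac{\sigma_um_{ut}}{Q_t}\Big).$$

Summing over ordered pairs yields

$$\sum_{t,u\in H}\sigma_t\sigma_uZ_{tu}\le\sum_{t\in H}\sigma_t\sum_{u\in H}\frac{m_{tu}}{Q_u}+2\sum_{t\in H}\sum_{u\in H}Z_{tu}c_{tu}. \tag{4.4}$$

Disjointness within a level and (4.1) give $\sum_{u\in I_j}m_{tu}\le f^*$. The first inner sum is therefore at most $\sum_{j\ge1}2^{-j}=1$. By Proposition 2(c), the second inner sum is

$$\sum_{s\in B_t}\pi_t(s)\sum_{u\in H}Z_{tu}\rho_u(s)\le13\sigma_t .$$

The right-hand side of (4.4) is thus at most $27\sum_{t\in H}\sigma_t$. Now (3.2) gives $\sum_{t\in H}\sigma_t\le27D$, and (4.3) gives $|H|\le432D$. ■

**Example.** Let $q_e^C=70\%$ and $q_e^I=80\%$ on every edge, as in several test instances of [5]. Then $\Delta_e=\ln(12/7)$ and $\bar D<1.134^n$. Both algorithms stop in $O(1.134^n/\varepsilon)$ iterations. Under full enumeration, the bounds of [5] are at least $2^n$ and $4^n$. If at most $k$ edges can be reinforced, ALG2 stops in $O((12/7)^k/\varepsilon)$ iterations for every $n$, although there may be more than $\binom nk$ feasible decisions.

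## 5 LOWER BOUNDS

The instances of this chapter use arbitrary nonnegative costs $g_s$. They belong to the general class of [5], with second-stage problem $\min\{y:y\ge g_s\}$. We do not claim that they arise from flow problems with fixed demands.

Any subset of $\{0,1\}^E$ can be described by linear inequalities. Also, any pair $0<\kappa_e<\Delta_e$ is realized by

$$q_e^C=\frac{\exp(\kappa_e)-1}{\exp(\Delta_e)-1},\qquad q_e^I=\exp(\Delta_e-\kappa_e)\,q_e^C .$$

### 5.1 A condition that forces enumeration

**Proposition 6.** *Let $f$ be constant on $X$, and let $\delta>0$. Suppose each $y\in X$ has a scenario $s$ such that $h(-\delta)\,\pi_y(s)>\varepsilon$ and $|w_s(y')-w_s(y)|\ge\delta$ for all $y'\in X\setminus\{y\}$. Then $T_1=|X|+1$. If $r=0$, then also $T_2=|X|+1$.*

**Proof.** If $y$ has not been visited, its scenario has relative error at least $h(-\delta)$ at $y$. Hence $Q(y)-\hat Q_t(y)>\varepsilon Q(y)$. At visited decisions the approximation is exact. Since $f$ is constant, the master problem selects an unvisited decision as long as one exists, and ALG1 does not stop there. When $r=0$ and $f$ is constant, the two stopping rules coincide. ■

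### 5.2 The logarithmic factor

**Proposition 7.** *Let $\varepsilon\le1/8$, and let $\Delta\ge2$ be an integer. There is an instance with $\frac12\exp(\Delta)\le D\le\exp(\Delta)$ and $T_1>D\ln D/(16\varepsilon)$.*

**Proof.** Let $N=\lceil\exp(\Delta)/(8\varepsilon)\rceil$. Take edges $(i,j)$ for $1\le i\le N$ and $1\le j\le\Delta-1$, with $\Delta_{ij}=\Delta$ and $\kappa_{ij}=j$. Let $X$ consist of the decisions $y_{ij}$ that reinforce exactly one edge $(i,j)$.

Distinct decisions are at distance $\Delta$, so $D\le\exp(\Delta)$. The uniform distribution gives $1/D\le1/|X|+\exp(-\Delta)\le2\exp(-\Delta)$.

Let $s_i$ be the scenario in which exactly the edges with first index $i$ survive. Put $g_{s_i}=1/p_{s_i}(0)$, and give all other scenarios cost zero. By (2.2),

$$\ln\big(g_{s_i}p_{s_i}(y_{i'j})\big)=\begin{cases}\Delta-j,&i'=i,\\-j,&i'\ne i.\end{cases}$$

Thus $w_{s_i}(y_{ij})$ differs by at least 1 from the value of $w_{s_i}$ at every other feasible decision. Moreover,

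$$\pi_{y_{ij}}(s_i)=\frac{\exp(\Delta)}{\exp(\Delta)+N-1}\ge\frac{8\varepsilon}{1+8\varepsilon}\ge4\varepsilon .$$

Choose $r_{ij}=\max_XQ-Q(y_{ij})\ge0$, which makes $f$ constant. Proposition 6 with $\delta=1$ gives

$$T_1>N(\Delta-1)\ge\frac{\Delta\exp(\Delta)}{16\varepsilon}\ge\frac{D\ln D}{16\varepsilon}.\qquad■$$

### 5.3 Prescribed odds ratios

Decisions and scenarios are both binary vectors, so a decision may also serve as a scenario. Substituting $2x_es_e=x_e+s_e-|x_e-s_e|$ in (2.2) gives

$$\frac{p_s(x)}{p_s(s)}=Z(x,s)\frac{\chi(x)}{\chi(s)},\qquad\chi(x)=\exp\Big(\sum_e\big(\tfrac12\Delta_e-\kappa_e\big)x_e\Big). \tag{5.1}$$

The next construction uses a random linear code, as in the Gilbert–Varshamov argument.

**Proposition 8.** *Let positive numbers $\Delta_e$ be given. Put $h_0=h(-\frac12\min_e\Delta_e)$, and let $\varepsilon<h_0/2$. There is an instance with these $\Delta_e$ and with $r=0$ such that*

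$$T_1=T_2>\min\{2^n,\ h_0\bar D/(4\varepsilon)\}.$$

**Proof.** Take $\kappa_e=\Delta_e/2$, so that $\chi\equiv1$. Let $k$ be the largest integer in $\{0,\dots,n\}$ with $2^k\le h_0\bar D/(2\varepsilon)$.

A uniformly random $k$-dimensional subspace of $\mathbb F_2^n$ contains a given nonzero vector with probability at most $2^{k-n}$. Also, $\sum_zZ(0,z)=2^n/\bar D$. Hence some such subspace $X$ satisfies

$$\sum_{z\in X}Z(0,z)\le1+2^k/\bar D<h_0/\varepsilon .$$

Put $g_s=1/p_s(s)$ for $s\in X$, and $g_s=0$ otherwise. By (5.1) and translation invariance, $Q(y)$ equals the sum above for every $y\in X$. Thus $f$ is constant, and $\pi_y(y)=1/Q(y)>\varepsilon/h_0$.

Finally, $w_y(y)-w_y(y')=d(y,y')\ge\frac12\min_e\Delta_e$ for $y'\neq y$. Proposition 6 gives $T_1=T_2=2^k+1$, and the maximality of $k$ gives the stated bound. ■

For $\Delta_e$ bounded away from zero and sufficiently small $\varepsilon$, the worst case of ALG2 over instances with the given odds ratios is therefore

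$$\Theta\Big(\min\Big\{2^n,\ \frac1\varepsilon\prod_e\big(1+\tanh(\Delta_e/4)\big)\Big\}\Big).$$

In particular, take $\Delta_e=2$, $\varepsilon\le1/8$ and $n$ large. Then $T_2>\bar D/(16\varepsilon)\ge D/(16\varepsilon)$. Proposition 5 forces $D\to\infty$ along this family, so its order $D/\varepsilon$ is optimal.

### 5.4 Prescribed probabilities and feasible set

Diversity also yields a lower bound for arbitrary probabilities and an arbitrary $X$, provided that side constraints may be added. The proof selects points of minimum energy, as in the classical construction of Fekete points.

**Proposition 9.** *Let $X$ and the probabilities be given, and let $\varepsilon\le1/8$. There are $Y\subseteq X$ and $g\ge0$ such that the instance with feasible set $Y$ and $r=0$ has*

$$T_1=T_2>\frac{D(X)}{8\,(1+\sum_e\Delta_e)} .$$

**Proof.** The range of $\ln\chi$ has length at most $\frac12\sum_e\Delta_e$. We can therefore partition $X$ into at most $1+\sum_e\Delta_e$ nonempty sets $X_i$, on each of which $\chi$ varies by a factor of at most 2.

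For any probability vector $\nu$ on $X$, dropping cross terms and applying the Cauchy–Schwarz inequality gives

$$\nu^TZ\nu\ge\sum_i\frac{\nu(X_i)^2}{D(X_i)}\ge\frac1{\sum_iD(X_i)} .$$

Hence some part has diversity $D_0\ge D(X)/(1+\sum_e\Delta_e)$. Let $\nu$ now attain (3.1) for that part. The first-order conditions give $\sum_x\nu_xZ(x,y)=1/D_0$ for every $y$ in the support of $\nu$.

Put $N=\lceil D_0/8\rceil$. Choose $y_1,\dots,y_N$ in this support, with repetitions allowed, so as to minimize $\sum_{i\ne j}Z(y_i,y_j)$. Replacing $y_i$ by a point drawn from $\nu$ cannot decrease this sum. Therefore

$$\sum_{j\ne i}Z(y_i,y_j)\le\frac{N-1}{D_0}<\frac18\qquad\text{for every }i .$$

In particular, the points are distinct. Let $Y$ be their set.

Define $G_{ij}=p_{y_j}(y_i)/p_{y_j}(y_j)$ for $i\ne j$, and $G_{ii}=0$. By (5.1), the row sums of $G$ are at most $1/4$. The map $v\mapsto\mathbf 1-Gv$ is thus a contraction of $[3/4,1]^N$ into itself, and has a fixed point $v$.

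Put $g_{y_j}=v_j/p_{y_j}(y_j)$, and give all other scenarios cost zero. Then $Q(y_i)=1$ and $\pi_{y_i}(y_i)=v_i\ge3/4$. Since $G_{ji}\le1/4$, we also have $w_{y_i}(y_i)-w_{y_i}(y_j)>1$ for $j\ne i$. Proposition 6 applies with $\delta=1$. ■

Taking $X=\{0,1\}^E$ shows that the base $1+\tanh(\frac14\ln\frac{12}7)=1.1339\ldots$ behind the example of Chapter 4 is exact in the worst case.

## 6 INDIVIDUAL INSTANCES

We now estimate the iteration count of a given instance from both sides. The result applies to any costs $g$, including those of the humanitarian logistics problem.

### 6.1 Capacity and concentration

For a probability vector $\nu$ on $X$, let $\bar p_s=\sum_x\nu_xp_s(x)$. Define

$$C=\max_\nu\sum_{x,s}\nu_xp_s(x)\ln\frac{p_s(x)}{\bar p_s},\qquad V=\max_{x,y\in X}\sum_e\Delta_e^2|x_e-y_e|,\qquad R=\frac{\max_sg_s}{\min_XQ}\ge1 .$$

The number $C$ is the Shannon capacity of the channel with input $x\in X$ and output $s$. The number $R$ measures the range of the costs. For positive costs, it is at most $\max_sg_s/\min_sg_s$.

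Fix a maximizing $\nu$, and put $i_x(s)=\ln(p_s(x)/\bar p_s)$. Let $\mathbb P_x$ and $\mathbb E_x$ refer to the scenario distribution under $x$. We use two published results.

- **Optimality conditions for capacity** (Gallager (1968) [6], Theorem 4.5.1). For every $x\in X$ we have $\mathbb E_x\,i_x\le C$, with equality if $\nu_x>0$.
- **Talagrand's convex concentration inequality**, in the form of Samson (2000) [15] (see also [18], Theorem 3.24). If $\xi$ has independent coordinates in $[0,1]$ and $F$ is convex and $L$-Lipschitz in the Euclidean norm, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge\tau)\le2\exp(-\tau^2/(2L^2))$.

By (2.2),

$$-i_x(s)=\ln\sum_y\nu_y\exp\Big(\sum_e(y_e-x_e)(\Delta_es_e-\kappa_e)\Big).$$

This is a convex function of $s\in\mathbb R^E$. Its gradient is a convex combination of the vectors $(\Delta_e(y_e-x_e))_{e}$, each of norm at most $\sqrt V$. Hence, for $0<\theta<1$,

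$$\mathbb P_x\Big(|i_x-\mathbb E_x\,i_x|>\sqrt{2V\ln(2/\theta)}\Big)\le\theta . \tag{6.1}$$

If $V=0$, then $i_x$ is constant and (6.1) is immediate.

### 6.2 A two-sided estimate

Both parts of the next proof discard the scenarios on which $i_x$ is atypical. This device comes from the theory of channel resolvability of Han and Verdú (1993) [7].

**Proposition 10.** *Let $T$ be either $T_1$ or $T_2$. Every instance of (2.1) satisfies*

$$T\le1+\frac{8R}\varepsilon\exp\Big(C+\sqrt{2V\ln(4R/\varepsilon)}\Big). \tag{6.2}$$

*If $\varepsilon\le1/2$ and $r^Tx\le f^*/4$ for all $x\in X$, then also*

$$T\ge\frac1{256R^2}\exp\Big(C-\sqrt{2V\ln(16R)}\Big). \tag{6.3}$$

*Under these two conditions, $|\ln T-C|=O\big(\sqrt{V\ln(R/\varepsilon)}+\ln(R/\varepsilon)\big)$, with an absolute constant.*

**Proof.** For (6.2), let $\tau=\sqrt{2V\ln(4R/\varepsilon)}$. By (2.4), every unsuccessful iteration satisfies

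$$\sum_sp_s(x^t)\rho_t(s)\ge\frac{a_t}{\max_sg_s}>\frac\varepsilon R .$$

By (6.1) and the optimality conditions, the scenarios with $p_s(x^t)>\exp(C+\tau)\bar p_s$ have total probability at most $\varepsilon/(2R)$ under $x^t$. The remaining scenarios thus contribute more than $\varepsilon/(2R)$ to the sum.

Add these contributions over all unsuccessful iterations, and apply Proposition 2(b) to each scenario with $M=\exp(C+\tau)\bar p_s$. This gives

$$(T-1)\frac\varepsilon{2R}\le4\exp(C+\tau)\sum_s\bar p_s=4\exp(C+\tau),$$

which is (6.2).

For (6.3), let $\hat p_s$ be the approximation (2.3) at the last iteration. Either stopping rule implies $LB_T\ge(1-\varepsilon)f^*\ge f^*/2$. Every $x\in X$ therefore has $\hat Q_T(x)\ge f^*/4\ge\frac14\min_XQ$, and so

$$\sum_s\hat p_s(x)\ge\frac1{4R}\qquad\text{for all }x\in X. \tag{6.4}$$

Put $M_s=\sum_{u<T}p_s(x^u)$, so that $\sum_sM_s\le T$. The inequality $1+\ln z\le2\sqrt z$ bounds every tangent in (2.3), and gives

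$$\frac{\hat p_s(x)}{p_s(x)}\le\min\Big\{1,\ 2\sqrt{M_s/p_s(x)}\Big\}.$$

Draw $x$ from $\nu$, and then $s$ from $\mathbb P_x$. The marginal distribution of $s$ is $\bar p$. Let $\tau'=\sqrt{2V\ln(16R)}$. By (6.1) and the optimality conditions, $p_s(x)\ge\exp(C-\tau')\bar p_s$ except with probability at most $1/(8R)$. Using (6.4) and then Jensen's inequality,

$$\frac1{4R}\le\mathbb E\,\frac{\hat p_s(x)}{p_s(x)}\le\frac1{8R}+2\,\mathbb E\sqrt{\frac{M_s\exp(\tau'-C)}{\bar p_s}}\le\frac1{8R}+2\sqrt{T\exp(\tau'-C)} .$$

Solving for $T$ gives (6.3). The last statement follows by taking logarithms. ■

**Example.** Return to probabilities of 70% and 80%, and assume the two conditions of (6.3). A single edge has capacity $C_0\approx0.0067$, and the capacities of independent channels add.

If $X=\{0,1\}^E$ and $\ln(R/\varepsilon)=o(n)$, both algorithms take $\exp(C_0n+o(n))$ iterations, whatever the topology of the network. The growth is exponential on every such family, but its base is only about $1.0067$.

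Now let $X=\{x:\sum_ex_e\le k\}$ with $k\le n$. Restricting the input to $k$ fixed edges gives $C\ge kC_0$. Capacity is at most the largest Kullback–Leibler divergence of a distribution $\mathbb P_x$ from $\mathbb P_0$, which gives $C\le0.026k$. Also, $V\le2k\ln^2(12/7)$. Hence $\ln T=\Theta(k)$ whenever $\ln(R/\varepsilon)=o(k)$, independently of $n$.

## 7 CONCLUSIONS

For problem (2.1), the number of iterations of cut generation can be bounded without counting scenarios or decisions. Over general nonnegative costs and for $\varepsilon\le1/8$, the worst case is of order $D\ln(2D)/\varepsilon$ for ALG1 and $D/\varepsilon$ for ALG2. Under the conditions of Proposition 10, and when its error terms are small compared with $C$, capacity determines the exponential growth rate on each instance.

The constants have not been optimized. For a small scenario sample or an extremely small tolerance, (1.1) or $|X|+1$ may still be the better bound.

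### 7.1 Future work and extensions

Two questions remain open here:

a) Whether the lower bounds of Chapter 5 can be attained by flow problems with fixed demands and a single budget inequality.

b) Which quantity replaces $C$ in (6.3) when investment costs dominate the objective, so that many decisions can be discarded on cost alone.

## REFERENCES

[1] Bazotte, M., Carvalho, M., Vidal, T. Solving two-stage programs with endogenous uncertainty via random variable transformation. INFORMS Journal on Computing, doi:10.1287/ijoc.2024.0847.

[2] Birkhoff, G. (1957) Extensions of Jentzsch's theorem. Transactions of the American Mathematical Society 85, pp. 219–227.

[3] Duran, M.A., Grossmann, I.E. (1986) An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Mathematical Programming 36, pp. 307–339.

[4] Fatemi-Anaraki, S., Grunow, M., Pantuso, G., Weltge, S. (2026) Network flexibility design under endogenous uncertainty. arXiv:2609.31420.

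[5] Flach, B.C., Poggi de Aragão, M.V.S. (2010) On a class of stochastic programs with endogenous uncertainty: theory, algorithm and application. Monografias em Ciência da Computação 05/10, PUC-Rio.

[6] Gallager, R.G. (1968) Information Theory and Reliable Communication. Wiley.

[7] Han, T.S., Verdú, S. (1993) Approximation theory of output statistics. IEEE Transactions on Information Theory 39, pp. 752–772.

[8] Haus, U.-U., Michini, C., Laumanns, M. (2017) Scenario aggregation using binary decision diagrams for stochastic programs with endogenous uncertainty. arXiv:1701.04055.

[9] Hijazi, H., Bonami, P., Ouorou, A. (2014) An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS Journal on Computing 26, pp. 31–44.

[10] Langberg, M., Schulman, L.J. (2010) Universal ε-approximators for integrals. Proceedings of SODA, pp. 598–607.

[11] Laumanns, M., Prestwich, S., Kawas, B. (2014) Distribution shaping and scenario bundling for stochastic programs with endogenous uncertainty. Stochastic Programming E-Print Series.

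[12] Leinster, T. (2013) The magnitude of metric spaces. Documenta Mathematica 18, pp. 857–905.

[13] Leinster, T., Meckes, M.W. (2016) Maximizing diversity in biology and beyond. Entropy 18 (3), 88. arXiv:1512.06314.

[14] Pantuso, G., Hewitt, M. (2025) The L-shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753.

[15] Samson, P.-M. (2000) Concentration of measure inequalities for Markov chains and Φ-mixing processes. Annals of Probability 28, pp. 416–461.

[16] Schichl, H., Sellmann, M. (2015) Predisaster preparation of transportation networks. Proceedings of AAAI.

[17] Viswanath, K., Peeta, S., Salman, S. (2004) Investing in the links of a stochastic network to minimize expected shortest path length. Purdue University Economics Working Papers.

[18] Wainwright, M.J. (2019) High-Dimensional Statistics: A Non-Asymptotic Viewpoint. Cambridge University Press.

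[19] Ye, Q., Xie, W. (2021) Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv:2106.09123.
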